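# Equilibrium Selection Through Biased Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study several players who act on one unknown Markovian system, see only their own noisy rewards, and each run the biased maximum likelihood (BMLE) bandit index as if they were alone. We determine the action profiles at which play can settle. For slowly growing biases, the answer is governed by the increments in which the bias is added. These increments define an order $k$, and in every game without payoff ties the possible limits are exactly the $k$-strong equilibria, the profiles that no coalition of at most $k$ players can improve upon. With the bias $\log t$, recomputing it in every round gives the pure Nash equilibria, recomputing it at powers of two gives Aumann's strong equilibria, and every intermediate $k$ occurs. If the players rank the profiles in the same strict order, play settles almost surely. The results for a bias recomputed in every round also cover UCB1. As an application, one BMLE index per entry of a policy table almost surely finds the best table for a partially observed or decentralized system, with logarithmic sample-path regret and no model.

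## 1 Introduction

A controller that trusts its current estimate learns only about the actions it takes, and so may never discover a better one. This is the closed-loop identifiability problem of adaptive control [1]. Kumar and Becker [2] removed it by tilting the likelihood toward models that promise more reward. Liu, Hsieh, Bhattacharya and Kumar [3] showed that in bandit problems the tilt reduces to a closed-form index. For Gaussian rewards, an arm that has earned $S$ in $N$ plays has the index

$$\frac SN+\frac{\alpha(t)}{2N},\tag{1}$$

where the bias $\alpha(t)$ grows slowly. They left open how the method extends to the control of general Markov chains, how it behaves under a misspecified likelihood, and how $\alpha$ should be chosen.

In this paper we consider a setting in which these three questions meet. A system with a hidden state has $n$ inputs, and each input is chosen by its own copy of (1). Every likelihood is then misspecified, since it ignores both the state and the other learners. The identifiability problem also returns in a new form: at a Nash equilibrium each learner may know all of its own alternatives while every joint alternative remains untried. We show that the bias can remove this trap as well. Whether it does depends on how often $\alpha$ is recomputed.

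Our contributions are the following. (i) We attach to the schedule of bias updates an order $k$, and prove that in games without ties the profiles at which play settles with positive probability are exactly the $k$-strong equilibria. (ii) In common-interest games we prove that play settles almost surely. Thus independent UCB1 learners reach a pure Nash equilibrium, and BMLE learners with a doubling schedule reach the global optimum. (iii) We obtain an index policy for average-reward control that needs no model, value function or mixing bound. (iv) We show that the doubling schedule alone forces recurrent collusion in the noisy prisoner's dilemma.

**Related work.** The theory of independent bandit learners in games mostly concerns randomized rules. Exponential weights converges in potential games [4], and the stable equilibria of regularized learning are the strict Nash equilibria [5]. Coordination traps under a common reward are studied in [6, 7]. Much less is known for optimistic indices such as UCB1 [8]. They produce high prices in duopolies with little noise [9], and identical deterministic learners always cooperate in the noiseless prisoner's dilemma [10]. The convergence theory of [11] covers mean-based algorithms and treats UCB by simulation. We know of no earlier characterization of the limits of index learners in general games with noisy rewards.

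A second line of work designs protocols that reach efficient outcomes. These use mood variables [12], exploration phases with a fully observed state [13], one-bit messages [14], or an index for every joint action [15]. Wheeler and Narendra [16] place a learning automaton at each state of a Markov chain and obtain near-optimal behavior. Our aim is different: we describe exactly what a standard single-agent rule does in self-play.

Several ideas in our proofs have precedents. Cowan and Katehakis [17] proved almost sure regret of order $\alpha(t)$ for a single learner with an index of the form (1). Locking in at a profile that exceeds everyone's aspiration is the mechanism of satisficing models [18, 19]. Our use of the second-largest index resembles Weber's prevailing charge [20].

## 2 Problem Setup

Player $i\in\{1,\dots,n\}$ has a finite set of at least two arms, and $K$ denotes the total number of arms. In round $t$ the players choose a profile $x(t)=(x_1(t),\dots,x_n(t))$. The system has a finite hidden state $w(t)$ and evolves as

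$$(U(t),w(t+1))=F(w(t),x(t),\omega(t)),$$

where the $\omega(t)$ are i.i.d. and $U(t)\in\mathbb R^n$ is bounded. Player $i$ observes only

$$X_i(t)=U_i(t)+\sigma\xi_i(t),$$

where $\sigma>0$ and the $\xi_i(t)$ are independent standard normal variables, independent of $\omega$. We assume that under each constant profile $x$ the state has a single recurrent class, and we let $u_i(x)$ be the resulting long-run average of $U_i$. Repeated games are the case of one state.

Given profiles $y$ and $z$, the *deviators* are the players with $z_i\ne y_i$. A deviator *gains* if $u_i(z)>u_i(y)$ and *loses* if $u_i(z)<u_i(y)$. The profile $y$ is a *$k$-strong equilibrium* if there is no $z\neq y$ with at most $k$ deviators, all of whom gain. It is *strict* if every $z\ne y$ with at most $k$ deviators has one who loses. The two notions agree when the game has no ties, that is, when each $u_i$ is injective. The case $k=1$ is pure Nash equilibrium, and $k\ge n$ is strong equilibrium [21]. The game has *common interests* if, of any two profiles, one is strictly better for all players.

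Let $D_y(t)$ be the number of rounds up to $t$ with a profile other than $y$. Play *settles at $y$* if $D_y(t)=O(\alpha(t))$, where $\alpha$ is the bias defined below and the constant may depend on the path. By Lemma 1, no smaller order is possible.

## 3 The Decentralized BMLE Algorithm

### 3.1 The Index

Let $N_{ia}(t)$ and $S_{ia}(t)$ be the number of plays and the total reward of arm $a$ of player $i$ after round $t$. In round $t+1$ the player chooses the arm that maximizes

$$I_{ia}(t)=\frac{S_{ia}(t)}{N_{ia}(t)}+f_i\Big(\frac{\alpha(t)}{N_{ia}(t)}\Big),\qquad f_i(r)=c_ir^{p_i},\quad c_i>0,\quad \tfrac12\le p_i\le1.\tag{2}$$

Unplayed arms have infinite index, and ties are broken in a fixed order. We call the case $p_i=1$ BMLE, since it is (1) with a rescaled bias. UCB1 has $p_i=1/2$, $c_i=\sqrt2$ and $\alpha(t)=\log t$.

### 3.2 The Refresh Schedule

Let $b:[1,\infty)\to[0,\infty)$ be increasing, unbounded and continuously differentiable, with $tb'(t)/b(t)\to0$. This includes the choices $(\log t)^\chi$ used in [3]. The bias is recomputed at integer times $1=\tau_0<\tau_1<\cdots$, so that $\alpha(t)=b(\tau_m)$ for $\tau_m\le t<\tau_{m+1}$. Counts and rewards are still updated in every round. We assume that the increments $h_m=b(\tau_m)-b(\tau_{m-1})$ are bounded by a constant $h$.

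**Definition 1** The schedule has *order* $k\in\{1,2,\dots\}$ if

$$\sum_m h_m^k=\infty\qquad\text{and}\qquad\sum_m(h_m\log m)^{k+1}<\infty.\tag{3}$$

It has order $\infty$ if the first series diverges for every $k$.

**Remark 1** Refreshing in every round gives $h_m\le m^{-1+o(1)}$ and hence order 1. Refreshing $\log t$ at powers of two gives order $\infty$. For $0<\beta<1$, refreshing when $b$ first reaches $1^\beta,2^\beta,\dots$ gives $h_m\sim\beta m^{\beta-1}$ and order $\lfloor1/(1-\beta)\rfloor$. So every finite order is attained by a bias of the form $\log t-o(1)$. Doubling episodes are already used with BMLE for Markov decision processes [22].

Some of our results use the following condition.

**Assumption 1** Either all players use BMLE, or the bias is refreshed in every round.

## 4 Analysis of the Decentralized BMLE Algorithm

We first collect the properties of the index on which the analysis rests. Let $J_i(t)$ be the second-largest index of player $i$. The player *switches* at time $t$ if $x_i(t+1)\neq x_i(t)$, and $Z(t)$ counts the switches of all players up to time $t$. Relative to a profile $y$, the arms $a\ne y_i$ are *side arms*.

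**Lemma 1** There is a constant $\Lambda$ such that, almost surely, $\alpha(t)\le\Lambda N_{ia}(t)$ and $|I_{ia}(t)|\le\Lambda$ for all $i,a$ and all large $t$. Moreover, for every $L>1$, almost surely
$$J_i(t)\le\min_{t/L\le s\le t}J_i(s)+o(1).$$

**Lemma 2** Fix $y$ and $\gamma>0$. There are constants $\varepsilon>0$ and $C$ such that, almost surely, for all large $s$ and all $t\ge s$ with $D_y(r)\le\varepsilon r$ on $[s,t]$,
$$Z(t)\le\gamma D_y(t)+C(\alpha(t)+D_y(s)).$$

**Lemma 3** Fix $y$. There are constants $\varepsilon>0$ and $C$ such that, almost surely, for all large $s$ and all $t\ge s$,
$$D_y(t)\le C(\alpha(t)+D_y(s))$$
in each of the following cases.

(a) All deviators lose at every profile that is played infinitely often, and $D_y(r)\le\varepsilon r$ on $[s,t]$.

(b) All players use BMLE, some deviator loses at every $z\ne y$, $x(s)=y$, and $D_y(r)\le\alpha(r)^{3/2}$ on $[s,t]$.

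**Lemma 4** Let the schedule have order $k$. Almost surely, if play settles at $y$, then the profiles played infinitely often are exactly those with at most $k$ deviators. In addition, from some time on a player moves from $y_i$ to a side arm only when the current profile is $y$.

**Lemma 5** Fix $z$ and $\eta>0$. Call $t$ an *opening* if $x(t+1)=z$ and $J_i(t)\le u_i(z)-\eta$ for all $i$. Under Assumption 1, almost surely, infinitely many openings imply $\liminf D_z(t)/t=0$. Without Assumption 1, the same holds if we count only openings at which each $z_i$ is a least-played arm of its player.

These lemmas are proved in Appendices A–E.

**Remark 2** Lemma 4 explains Definition 1. A refresh of height $h_m$ sends a player to a side arm with probability roughly $h_m$, independently across players. So $k$ players leave together infinitely often when $\sum h_m^k$ diverges.

We can now state the main results.

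**Proposition 1** Let the schedule have order $k$, and consider any game.

(i) If $y$ is not a $k$-strong equilibrium, then play settles at $y$ with probability zero.

(ii) Under Assumption 1, if $y$ is a strict $k$-strong equilibrium, then play settles at $y$ with positive probability.

In particular, for BMLE learners in a game without ties, the profiles at which play can settle are exactly the $k$-strong equilibria.

**Proposition 2** In a common-interest game under Assumption 1, play almost surely settles at some profile. If the schedule has order $k$, the support of this random profile is the set of $k$-strong equilibria. For $k\ge n$, play almost surely settles at the best profile.

**Proof Sketch:** For Proposition 1(i), Lemma 4 shows that a gaining coalition forms infinitely often. Each time, it has a fixed chance of lasting too long for play to settle. For (ii), a coalition with a losing member breaks up, but its gaining members may carry their surplus into other coalitions, so an excursion can grow geometrically with its number of switches. Lemma 3(b) controls this by showing that the number of switches has a superexponential tail. For Proposition 2, consider the best profile that is played infinitely often. Either it has infinitely many openings, or Lemma 1 forces its frequency close to one. Lemma 3(a) then traps the process. Full proofs are in Appendices F and G. □

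**Remark 3** Suppose there is one state, all players have the same injective $u$, and they use (1). Let $y$ be the limit in Proposition 2. When a side arm is last selected before time $t$, it satisfies $S+\alpha(t)/2\ge(u(y)-o(1))N$ with $N=O(\alpha(t))$. Summing over the side arms gives
$$\sum_{s\le t}\big(u(y)-u(x(s))\big)\le(K-n+o(1))\,\alpha(t)/2\quad\text{almost surely}.$$
The constant counts arms rather than profiles and does not depend on the gaps, as in the two-armed sample-path bound of [3, Proposition 5].

## 5 Applications

Consider a finite controlled Markov chain with bounded rewards and one or more controllers, each with its own finite-valued observation of the state. A *table* assigns an action to every pair of a controller and an observation. Assign one learner to each entry. In each round the controllers follow the current table, and every learner is credited with the system's reward plus its own Gaussian dither.

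**Corollary 1** Suppose that every table yields a single recurrent class, and that distinct tables have distinct average rewards $u(x)$.

(a) With BMLE and a schedule of order $\infty$, play almost surely settles at the best table $y$. Hence $\sum_{s\le t}(u(y)-u(x(s)))=O(\alpha(t))$.

(b) Suppose a single controller observes the state and every table yields an irreducible chain. Then, under Assumption 1 and for any order, play almost surely settles at an average-optimal policy.

*Proof.* Part (a) is Proposition 2. For (b), let $y$ be a suboptimal policy with relative value function $\psi$, and let $r$ and $P$ denote the mean rewards and transitions. Some pair $(w,a)$ satisfies
$$r(w,a)+\sum_{w'}P(w'|w,a)\psi(w')>u(y)+\psi(w),$$
since otherwise no policy could earn more than $u(y)$. Changing $y$ to $a$ at $w$ alone raises the average reward, because $w$ has positive stationary probability. So every Nash equilibrium is optimal. □

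Time per round and memory are linear in the size of the table. In (b), the average rewards are distinct for almost every reward function.

Next consider a repeated prisoner's dilemma, with any indices of the form (2).

**Corollary 2** If the bias is refreshed in every round, play settles at mutual defection with positive probability. If the schedule has order at least 2, then mutual cooperation almost surely has positive upper frequency.

*Proof.* The first claim is Proposition 1(ii). For the second, let $G(t)$ count the rounds of mutual cooperation, and suppose $G(t)=o(t)$. Let $v_i$ be the payoff of mutual defection. Defecting always pays at least $v_i$ in mean, so a player cooperates only when that arm has index at least $v_i-o(1)$. Cooperating alone pays less than $v_i$, so each player cooperates $O(\alpha(t)+G(t))$ times.

By (9) below, $J_i(t)\le v_i+o(1)$. If $G(t)\to\infty$, the second part of Lemma 5 contradicts $G(t)=o(t)$. Otherwise play settles at mutual defection, which has probability zero by Proposition 1(i). □

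## 6 Concluding Remarks

For a single learner, the bias sets the amount of exploration. For several learners, its increments also set the size of the coalitions that explore together, and with it the equilibrium concept that is selected.

The results are asymptotic, and we give no bound on the time to settle. They rely on a private Gaussian component in each reward and on a bias common to all players. Outside common-interest games, play need not settle at all. For UCB with a sparse refresh schedule we have proved Proposition 1(i) and Corollary 2, but not almost sure convergence. That case, payoff ties and polynomially growing biases remain open.

# Appendix

## A Preliminaries and Proof of Lemma 1

Let $R$ bound every $|U_i|$. Let $\mathcal F_t$ contain all randomness through round $t$, so that $x(t+1)$ is $\mathcal F_t$-measurable. Given $y$, write $v_i=u_i(y)$ and $D=D_y$. The constant $C$ may change from line to line, and we drop the subscript $i$ when the player is fixed.

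We draw the Gaussian variables from independent stacks, one for each arm, which does not change the law. Unused entries are independent of $\mathcal F_t$, and almost surely the $j$-th entry is $O(\sqrt{\log j})$. Finite indices almost surely never tie. We use Lévy's Borel–Cantelli lemma and a consequence of his zero–one law [23]:

* **(L1)** If $(\mathcal G_j)$ is a filtration and $A_j\in\mathcal G_{j+1}$, then almost surely infinitely many $A_j$ occur if and only if $\sum_j\mathbb P(A_j|\mathcal G_j)=\infty$.
* **(L2)** If $E_t\in\mathcal F_\infty$, then almost surely $\limsup\mathbb P(E_t|\mathcal F_t)>0$ implies that infinitely many $E_t$ occur.

**The bias.** The assumption on $b$ gives $b(t)=t^{o(1)}$, $b'(t)\le t^{-1+o(1)}$ and $b(Lt)/b(t)\to1$. Since $b-h\le\alpha\le b$, for fixed $L$ we have
$$\alpha(s)-\alpha(t)\le h+o(\alpha(t))\,(s-t)/t,\qquad t\le s\le Lt.\tag{4}$$
The term $h$ can be dropped if the bias is refreshed in every round. For large $t$, the bias grows by at most $h+1$ in the $\sqrt t$ rounds after $t$.

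**The rewards.** Let $\psi_{i,x}$ solve the Poisson equation for player $i$ under the constant profile $x$, and let $H$ bound the spans of these functions. Then
$$X_i(t)=u_i(x(t))+\zeta_i(t)+\psi_{i,x(t)}(w(t))-\psi_{i,x(t)}(w(t+1)),\tag{5}$$
where $\zeta_i(t)$ is $\sigma\xi_i(t)$ plus a bounded martingale difference. The $\psi$ terms contribute at most $H$ in absolute value over any interval with a constant profile. The $\zeta_i(t)$ are conditionally sub-Gaussian. Hence their sums over $j$ predictably chosen rounds are almost surely $O(j^{3/5})$, and for fixed $\eta>0$ they ever exceed $B+\eta j$ in absolute value with probability exponentially small in $B$. In particular,
$$\Big|S_{ia}(t)-\sum_{r\le t:\,x_i(r)=a}u_i(x(r))\Big|\le H(Z(t)+1)+O\big(N_{ia}(t)^{3/5}\big).\tag{6}$$
Since $Z(t)\le n(2D(t)+1)$, whenever $D(t)\le t/2$ we get
$$|I_{iy_i}(t)-v_i|\le CD(t)/t+o(t^{-1/3}).\tag{7}$$

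The quantity $Nf(\alpha/N)$ is nondecreasing in both $N$ and $\alpha$. So if an arm with count $N$ and index $I$ earns $\Sigma$ in $j$ further plays, its new index is at least $(NI+\Sigma)/(N+j)$. The index of a resting arm never falls.

**Proof of Lemma 1.** Each empirical mean is bounded in $t$, and is at most $R+1$ in absolute value once its count is large. A player chooses an arm with count at most $\alpha(t)$ in at most $K(\alpha(t)+1)$ rounds. So for large $t$ there is $s\in[t/2,t]$ at which its largest index belongs to an arm with count above $\alpha(t)$. All its indices at time $s$ are then at most $R+1+c$. As $\alpha(s)\to\infty$, all counts tend to infinity, and then $f(\alpha(s)/N_a(s))\le2R+2+c$. Since $\alpha(t)\le2\alpha(s)$, the first claim follows.

Fix two arms of one player. Let $\mu(t)$ be the smaller of their indices and $M(t)$ the smaller of their counts. If the player switches from $a$ to $a'$ at time $t$, define the *overshoot*
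$$O(t)=N_a(t)\big(I_{a'}(t)-I_a(t)\big)\ge0.$$
The arm that attains $\mu(t-1)$ rests in round $t$, so its index changes only through $\alpha$. Therefore
$$\mu(t)\le\mu(t-1)+\frac{c\,(\alpha(t)^p-\alpha(t-1)^p)}{M(t)^p}-\frac{O(t)}{N_{x_i(t)}(t)}\,\mathbf 1\{\text{switch within the pair at }t\}.\tag{8}$$
Because $M\ge\alpha/\Lambda$, the middle terms sum to $o(1)$ over $[t/L,t]$. The second-largest index is the maximum of $\mu$ over all pairs, which proves the second claim. □

If $D(t)<t/4$, then $y_i$ has the largest index at some time in $[t/2,t]$. Lemma 1 and (7) then give
$$J_i(t)\le v_i+CD(t)/t+o(1).\tag{9}$$

## B Proof of Lemma 2

Fix a small $\delta>0$. Call a switch *clear* if its overshoot exceeds $\delta\sigma$, and *marginal* otherwise. Given $\mathcal F_{t-1}$ and $\omega(t)$, a marginal switch requires $\xi_i(t)$ to lie in an interval of length $\delta$, which has probability less than $\delta/2$. By the martingale strong law, for large $t$,
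$$\#\{\text{marginal switches out of arm }a\text{ up to }t\}\le\delta N_{ia}(t).\tag{10}$$

Call a switch from $a$ to $a'$ *ascending* if $N_a\le2N_{a'}$ at that time, and *descending* otherwise. While $D(r)<r/4$, ascending switches leave only side arms.

Consider $\sum_{a'}\min\{1,N_a/N_{a'}\}\in[1,K]$, where $a$ is the arm in use. A descending switch lowers this sum by at least $1/2$, and an ascending switch raises it by at most $K$. The $N$-th play of a side arm raises it by at most $K/N$, and a play of $y_i$ leaves it unchanged. So, for each player and any stretch of time in which $D(r)<r/4$,
$$\#\text{descending}\le2K\Big(1+\#\text{ascending}+\sum_{\text{side plays}}1/N\Big).\tag{11}$$

Now take $\varepsilon=\delta^2$, and let $s,t$ be as in the lemma. Below, $C$ does not depend on $\delta$, while $C_\delta$ may. For a pair of arms put $Q(r)=M(r)(\mu(r)-v_i)$, and note that $M\le D$. We have
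$$Q(r)-Q(r-1)=M(r)\big(\mu(r)-\mu(r-1)\big)+\big(M(r)-M(r-1)\big)\big(\mu(r-1)-v_i\big).$$
By (9), $\mu-v_i\le C\varepsilon$ on $[s,t]$. Let $Y$ be the number of clear ascending switches within the pair during $(s,t]$. Then (8) gives
$$Q(t)-Q(s)\le c\,\alpha(t)^pD(t)^{1-p}+C\varepsilon D(t)-\delta\sigma Y/2.$$

Clearly $Q(s)\le CD(s)$. To bound $Q(t)$ from below, consider the arm that attains $\mu(t)$. If it is a side arm not played since $s$, then $M(t)\le D(s)$. Otherwise its index is at least $v_i-C\varepsilon$. Indeed, (7) gives this bound for $y_i$ and hence for any arm at the moment it is selected, and one play lowers an index by at most $o(1)$. So $Q(t)\ge-C\varepsilon D(t)-CD(s)$, and Young's inequality yields
$$Y\le C\delta D(t)+C_\delta(\alpha(t)+D(s)).$$

By (10), there are at most $n\delta D(t)$ marginal ascending switches. The sum in (11) is at most $K(1+\log D(t))\le\delta D(t)+C_\delta$. Adding $Z(s)\le n(2D(s)+1)$, we obtain
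$$Z(t)\le C\delta D(t)+C_\delta(\alpha(t)+D(s)).$$
It remains to choose $\delta$ with $C\delta\le\gamma$. □

## C Proof of Lemma 3

Let $\Delta>0$ be a lower bound on every positive difference $u_i(y)-u_i(z)$. By Lemma 2, it suffices to prove
$$D(t)\le C\big(\alpha(t)+D(s)+Z(t)\big)\tag{12}$$
with a nonrandom $C$ that is the same for all small $\varepsilon$.

**Case (a).** A side arm not played in $(s,t]$ has count at most $D(s)$. For any other side arm, let $N$ be its count just before its last play. Its index was then at least $v_i-\Delta/4$, by (7). From (6),
$$(v_i-\Delta/4)N\le(v_i-\Delta)N+H(Z(t)+1)+o(N)+Nf(\alpha(t)/N).$$
The last term is at most $\Delta N/4+C\alpha(t)$. So $N\le C(\alpha(t)+Z(t))$, and (12) follows.

**Case (b).** Call a time $r$ *good* if the bounds of Lemma 1 hold at $r$ and $|I_{iy_i}(r)-v_i|\le r^{-1/3}$ for all $i$. Call a large time $\tau$ a *start* if $x(\tau)=y\ne x(\tau+1)$, $D(\tau)\le\alpha(\tau)^{3/2}$, and both $\tau-1$ and $\tau$ are good. Let $T$ be the first $j\ge1$ such that $x(\tau+j+1)=y$, or $j=\lfloor\alpha(\tau)/\Lambda\rfloor$, or $\tau+j$ is not good. We show that
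$$\mathbb E[T^3|\mathcal F_\tau]\le C.\tag{13}$$

During these $T$ rounds, every count at most doubles and $\alpha$ grows by at most $h+1$. For a side arm put
$$V_a=N_a(I_a-v_i)=S_a+c\alpha-v_iN_a.$$
Since $x(\tau)=y$, we have $V_a(\tau-1)\le1$ and hence $V_a(\tau)\le C$. During the $T$ rounds, a side arm is selected only when $V_a\ge-1$.

*Step 1: few clear ascending switches.* For each pair of arms, $\mu(\tau)\le v_i+C/M(\tau)$, and the middle terms of (8) sum to at most $C/M(\tau)$. Each clear ascending switch within the pair contributes at most $-\delta\sigma/(4M(\tau))$. At any switch, the new arm has index at least $I_{y_i}\ge v_i-1/M(\tau)$. So there are at most $C/\delta$ clear ascending switches during $(\tau,\tau+T)$.

The sum in (11) is at most 1 here. Hence, if a player switches at least $j$ times in this interval, at least $j/C_1-1/\delta$ of its first $j$ switches are marginal and leave a side arm. The constant $C_1$ does not depend on $\delta$.

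*Step 2: marginal switches are unlikely.* Consider a stay of one player on a side arm $a$, beginning after a good time. Let $I'(r)$ be the largest index among the other arms, and set
$$G_r=S_a(r-1)+c\alpha(r)-N_a(r)I'(r).$$
This is $\mathcal F_{r-1}$-measurable. The stay ends at $r$ exactly when $X_i(r)<-G_r$, and the overshoot is then $-G_r-X_i(r)$. Since $I'$ is nondecreasing and at least $-\Lambda$, we have $G_{r+1}\le G_r+\sigma\xi_i(r)+C_2$ while the stay lasts.

Choose $A>0$ and then $B>0$ so large that
$$\mathbb E\min\{e^{AB},e^{-A(C_2+\sigma\xi)}\}\ge2.$$
Put $g(G)=\min\{1,e^{-AG}\}$. Choose $q\in(0,1/2]$ such that the stay ends with probability at least $2q$ whenever $G_r\le B$.

Consider the process that equals $qg(G_r)$ during the stay and 1 after it. Its conditional mean increment is at least $qg(G_r)$, by the choice of $q$ if $G_r\le B$ and by the choice of $A$ and $B$ otherwise. It is bounded by 1, so $\mathbb E\sum_rg(G_r)\le1/q$. By the Gaussian tail of $X_i(r)$, a marginal switch at $r$ has conditional probability at most $C\delta g(G_r)$. So, given the past at its beginning, the stay ends marginally with probability at most $C\delta$.

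Together with Step 1, this shows that a player switches at least $j$ times with probability at most
$$2^j(C\delta)^{j/C_1-1/\delta}.$$
Let $Z'$ be the total number of switches during $(\tau,\tau+T)$. As $\delta$ is arbitrary, Hölder's inequality shows that $\mathbb E[\lambda^{Z'}|\mathcal F_\tau]$ is bounded for every fixed $\lambda>1$.

*Step 3: the length.* Let $Y\ge1$ be the smallest number such that, for all $i$ and $j$,
$$\Big|\sum_{r=\tau+1}^{\tau+j}\zeta_i(r)\Big|\le Y+\Delta j/4\qquad\text{and}\qquad\sum_{r=\tau+1}^{\tau+j}|\xi_i(r)|\le Y+j.$$
Given $\mathcal F_\tau$, the variable $Y$ has an exponential tail, uniformly in $\tau$. After $j$ rounds, every $V_a$ is at most $C(Y+j)$. Suppose one profile is then played for $\ell$ rounds, with $j+\ell\le T$. Applying (5) to a losing deviator gives
$$-1\le C(Y+j)-\Delta(\ell-1)+\Delta\ell/4,$$
so $\ell\le C(Y+j)$. There are at most $Z'+1$ such intervals, and hence $T\le(1+C)^{Z'+1}Y$. The Cauchy–Schwarz inequality now gives (13).

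*Step 4: summation.* Let $T_j$ correspond to the $j$-th start. By (13), the martingale strong law and (L1), almost surely $\sum_{l\le j}T_l\le Cj+O(1)$ and $T_j\le\sqrt j$ for large $j$. If the $j$-th start is $\tau$, then $j\le\alpha(\tau)^{3/2}+1$, so eventually $T_j<\lfloor\alpha(\tau)/\Lambda\rfloor$.

By Lemma 1 and (7), all the times concerned are eventually good. So for large $s$, every departure from $y$ in $[s,t]$ is a start, and $T_j$ is the full length of the excursion that follows it. There are at most $Z(t)$ starts up to time $t$. This proves (12). □

## D Proof of Lemma 4

For a side arm, define the *surplus*
$$W_{ia}(t)=N_{ia}(t)\big(I_{ia}(t)-I_{iy_i}(t)\big),$$
and call the arm *awake* if its surplus is positive. Player $i$ chooses $y_i$ exactly when none of its side arms is awake.

**Hiding the latest samples.** Let $\xi^*_{ia}(t)$ be the Gaussian variable used in the latest play of the side arm $a$. Let $\mathcal G_t$ be generated by $x(1),\dots,x(t)$, by $\omega(1),\dots,\omega(t)$, and by all Gaussian variables used so far except the $\xi^*_{ia}(t)$. This is a filtration, and
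$$W_{ia}(t)=\sigma\big(\xi^*_{ia}(t)-\lambda_{ia}(t)\big)$$
for a $\mathcal G_t$-measurable $\lambda_{ia}(t)$.

Given $\omega$, the event that a specified sequence $x(1),\dots,x(t)$ is played is described by the inequalities $I_{ia}(s)<I_{i,x_i(s+1)}(s)$ for $s<t$ and $a\ne x_i(s+1)$. No hidden variable appears on the right, because that arm is played again in round $s+1$. At most one appears on the left. So, given $\mathcal G_t$, the hidden variables are independent standard normals conditioned on $\xi^*_{ia}(t)<\theta_{ia}(t)$, where
$$\theta_{ia}(t)=\min_{r\le s<t}\Big\{\lambda_{ia}(s)+\frac{N_{ia}(s)}\sigma\big(I_{i,x_i(s+1)}(s)-I_{iy_i}(s)\big)\Big\}\tag{14}$$
and $r$ is the round of the latest play. With $\Phi$ the normal distribution function,
$$\mathbb P(a\text{ is awake at }t\,|\,\mathcal G_t)=\big(1-\Phi(\lambda_{ia}(t))/\Phi(\theta_{ia}(t))\big)^+.\tag{15}$$

From now on we work on the event that play settles at $y$, with $t$ large. Here $C$ may depend on the path; the argument applies to each integer value of $C$ separately. Every side arm has $\alpha/C\le N_{ia}\le C\alpha$, and $|I_{iy_i}(t)-v_i|\le t^{-1/3}$. Put $d_t=\alpha(t)-\alpha(t-1)$. If $x_i(t)=y_i$, then $I_{iy_i}$ falls by at most $C(\log t)/t$ in round $t$, and so
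$$W_{ia}(t-1)<0,\qquad W_{ia}(t)-W_{ia}(t-1)\le Cd_t+t^{-2/3}.\tag{16}$$

**At most $k$ deviators.** Say that player $i$ *leaves* at $t$ if $x_i(t)=y_i\ne x_i(t+1)$. When $x_i(t)=y_i$, (14) gives $\theta(t)\le\lambda(t-1)$, and (16) gives $\lambda(t)\ge\xi^*-C\ge-\log\alpha(t)$. The function $(\log\Phi)'$ is decreasing and is at most $1+\max\{-\lambda,0\}$ at $\lambda$. By (15), given $\mathcal G_t$, the players leave independently, each with probability at most
$$\rho_t=C(d_t+t^{-2/3})\log\alpha(t).$$

Call $t$ a *jump* if $d_t>\alpha(t)^{-2}$. There are at most $\alpha(t)^3$ jumps up to time $t$. A large jump $t$ has no refresh in $[t-\sqrt t,t)$, since otherwise $d_t\le t^{-1/2+o(1)}$. We apply (L1) three times.

1. If $x(t)\ne y$ at a jump $t$, then someone leaves during $[t-t^{1/4},t)$, because $D(t)=t^{o(1)}$. For the $j$-th jump, the sum of $\rho_s$ over this window is at most $t^{-1/3}\le\alpha(t)^{-6}\le j^{-2}$. So $x(t)=y$ at all large jumps.
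2. The $j$-th round with $x(t)\ne y$ has $\alpha(t)\ge j/C$, and for large $j$ it is not a jump. Hence $\rho_t\le Cj^{-3/2}$, and eventually nobody leaves at such a round. This is the last claim of the lemma.
3. For finite $k$, the bound $\alpha(\tau_m)\le b(1)+hm$ and (3) give $\sum_t\rho_t^{k+1}<\infty$. So eventually at most $k$ players leave at once.

By items 2 and 3, every sufficiently late profile has at most $k$ deviators.

**Every such profile recurs.** For $k=1$ this holds because every arm is played infinitely often. Let $k\ge2$, and let $z$ have $l$ deviators, where $1\le l\le k$. The sum of $d_t^2$ over large times that are not jumps is at most $\sum d_t\alpha(t)^{-2}<\infty$. Since the $d_t$ are bounded, Definition 1 gives
$$\sum_{\text{jumps}}d_t^{\,l}=\infty.\tag{17}$$

Let $t$ be a large jump, so that $x(t)=y$. Consider the arm $z_i$ of a deviator, with count $N$ and latest play $r$. For $r\le s<t$, concavity of $f$ gives
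$$\sigma(\lambda(s)-\lambda(t))=W(t)-W(s)\ge f'(\Lambda)d_t-2Ns^{-1/3}.$$
Both $\alpha(s)$ and $\alpha(t)$ are comparable to $N$, and $s^{-1/3}\le\alpha(s)^{-4}$. So the last term is $o(d_t)$, and (14) gives $\theta(t)\ge\lambda(t)+d_t/C$.

The arm was selected in round $r$, so $W(r-1)>0$. Hence
$$W(t)\ge X_i(r)+(N-1)I_{iy_i}(r-1)-NI_{iy_i}(t)\ge\sigma\xi^*-C,$$
that is, $\lambda(t)\le C$. By (15), given $\mathcal G_t$, these $l$ arms are all awake with probability at least $(d_t/C)^l$.

Suppose they are. Require of the next $K$ entries of each stack that $\sigma\xi\ge B$ for these $l$ arms, $\sigma\xi\le-B$ for the other side arms, and $|\xi|\le1$ for the arms $y_i$. This has a fixed positive probability. In the next $K$ rounds each $I_{iy_i}$ then moves by $O(t^{-1/3})$. So a surplus changes by $O(1)$ when its arm rests, and by $\sigma\xi+O(1)$ when it is played.

By (16), all surpluses are at most $C$ at time $t$. For large $B$, each unwanted side arm is therefore played at most once, and each wanted arm stays awake once it has been played. A wanted arm also stays awake until then, because $y_i$ is resting and a rise in $\alpha$ lifts the less-played arm more. There are fewer than $K$ unwanted arms, so $z$ is played in one of these rounds.

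Thus, given $\mathcal G_t$, the profile $z$ follows the jump within $K$ rounds with probability at least $d_t^l/C$. Large jumps are more than $K$ apart, so (17) and (L1) complete the proof. □

## E Proof of Lemma 5

Fix an integer $L>1$ and a large opening $t$ at which the bounds of Lemma 1 hold. Let $E_t$ be the event that, for every $i$:

* $\sigma\xi_i(t+1)\ge B$;
* for every $j$, the sum of $\zeta_i$ over the next $j$ plays of $z_i$ after round $t+1$ is at least $-B_0-\eta j/2$;
* the next play of each arm $a\ne z_i$ yields a reward of at most $-B_1$.

Take $B_1=\Lambda+\max_i\{f_i(2\Lambda)+c_ih\}$. Given $\mathcal F_{t+1}$, the third requirement holds with probability at least some $q>0$, because it can be enforced on fewer than $K$ unused stack entries. Take $B_0$ so large that the second fails with probability at most $q/2$. Then $\mathbb P(E_t|\mathcal F_t)$ is bounded below for any fixed $B$.

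We claim that on $E_t$ each arm $a\ne z_i$ is played at most once in $(t,Lt]$. Suppose this holds through round $s$, where $t<s<Lt$, and fix a player. Let $\ell=J_i(t)$ and $N=N_{z_i}(t)$. The number $j$ of plays of $z_i$ in $(t,s]$ is at least $(s-t)/(K+1)$. At most $K$ rounds in $(t,s]$ differ from $z$, so by (5) these plays earn at least $j(\ell+\eta/2)$ if $B$ is large. With $g(N)=f(\alpha(s)/N)-f(\alpha(t)/N)$, we obtain
$$I_{z_i}(s)-\ell\ge\frac{Ng(N)+j\eta/2}{N+j}\ge\frac{\eta}{2(K+1)L}\cdot\frac{s-t}t.\tag{18}$$

Let $a\ne z_i$ have count $N'$ at time $t$, and suppose it has been played once since then. By concavity of $f$,
$$(N'+1)(I_a(s)-\ell)\le-B_1+\Lambda+f(2\Lambda)+f'(\alpha(t)/N')\,(\alpha(s)-\alpha(t)).$$
Under Assumption 1, either $f'=c$ or the term $h$ is absent from (4). Using $rf'(r)\le f(r)$, the right side is at most $o(N')(s-t)/t$. By (18), arm $a$ is not chosen in round $s+1$.

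Suppose instead that each $z_i$ is a least-played arm. An arm $a$ that has rested since $t$ satisfies $I_a(s)-\ell\le g(N')\le g(N)$, and $g(N)<\eta/2$ for large $t$. By the first inequality in (18), it is not chosen at all.

This proves the claim, so $D_z(Lt)\le t+K$ on $E_t$. Apply (L2) and let $L\to\infty$. □

## F Proof of Proposition 1

**Part (i).** Let $z\ne y$ have at most $k$ deviators, each of whom gains at least $2\eta>0$. Suppose that play settles at $y$, with $D(t)\le C\alpha(t)$ eventually for a fixed integer $C$. By Lemma 4, $x(t+1)=z$ for infinitely many $t$. At large such times, (9) gives $J_i(t)\le u_i(z)-\eta$ for every deviator.

Consider the event that every deviator has
$$\sum_{r=t+1}^{t+j}\zeta_i(r)\ge B+H-\eta j/2\qquad\text{for all }j\ge1.$$
For fixed $B$, its conditional probability is bounded below, since the first Gaussian variables can be large. On this event, if $z$ is played in rounds $t+1,\dots,t+j$, then
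$$I_{iz_i}(t+j)-J_i(t)\ge\frac{B+j\eta/2}{N_{iz_i}(t)+j}\ge\min\Big\{\frac B{C\alpha(t)},\frac\eta2\Big\}.$$
For $j\le\alpha(t)^2$, the other indices of player $i$ rise by at most $f_i(\Lambda)(h+1)/\alpha(t)$. So no deviator switches if $B$ is large. By the last claim of Lemma 4, the other players do not switch either.

By (L2), there are infinitely many $t$ after which $z$ is played $\lfloor\alpha(t)^2\rfloor$ times in a row. This contradicts $D=O(\alpha)$.

**Part (ii).** To *penalize* a round means to subtract $2R+1$ from the reward of every deviator from $y$. Predictable penalties in a fixed finite set of rounds change the law of the trajectory to an equivalent one, because Gaussian densities are positive.

Let $\Gamma'$ be the game in which every profile with more than $k$ deviators is penalized. In $\Gamma'$, some deviator loses at every $z\ne y$, and if $k=1$ then all deviators lose. The proofs of Lemmas 1–3 remain valid under further predictable penalties, which are bounded and only lower the rewards of side arms. By Assumption 1, one of the two cases of Lemma 3 applies. So, almost surely, for all large $s$ with $x(s)=y$,
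$$D(r)\le\alpha(r)^{3/2}\text{ on }[s,t]\quad\Longrightarrow\quad D(t)\le C(\alpha(t)+D(s)).\tag{19}$$

Run $\Gamma'$ in alternating phases, each at least one round long. In a *forced* phase every round is penalized, until a time $s$ with $x(s)=y$ and $D(s)\le\alpha(s)^{5/4}$. A *free* phase adds no penalties, and lasts until $D(t)>\alpha(t)^{3/2}$.

Every forced phase ends. Otherwise the empirical mean of each side arm would eventually lie more than $1/2$ below that of $y_i$. This would give $D=O(\alpha)$ and end the phase. By (19), a free phase that begins late enough never ends. So almost surely there is a last phase, it is free, and by (19) again play settles at $y$.

Choose a fixed time by which the last phase has begun with positive probability. By the equivalence of laws, play in $\Gamma'$ settles at $y$ with positive probability. By Lemma 4, there is then a fixed time such that, with positive probability, play in $\Gamma'$ settles at $y$ and uses no penalized profile after that time. A second use of the equivalence gives the claim for the original game. □

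## G Proof of Proposition 2

Fix $y$, and work on the event that $y$ is the best profile played infinitely often. Every other such profile is worse for all players by at least some $\Delta>0$. We first show that
$$\liminf D(t)/t=0.\tag{20}$$

If $y$ has infinitely many openings for some rational $\eta>0$, this is Lemma 5. Otherwise some player $i$ has $\limsup J_i(t)\ge v_i$. Fix a small rational $\delta>0$ and a large $L$; the constants $C$ below depend on neither. By Lemma 1, there are arbitrarily large $t$ such that $J_i\ge v_i-\delta$ throughout $[\delta t/L,t]$.

Let $Y(s)$ count the clear switches of all players up to time $s$. Summing (8) over all pairs, and using $N\le r$ and $|\mu|\le\Lambda$, gives
$$\sum_{t/L<r\le t}\frac{Y(r)-Y(r-1)}r\le\frac C\delta.$$
If $Y(s)>\delta s$ held throughout $[t/L,t]$, summation by parts would make the left side at least $\delta(\log L-1)-n$. So for large $L$ some $s\in[t/L,t]$ has $Y(s)\le\delta s$. By (10), $Z(s)\le(n+1)\delta s$.

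Each arm of player $i$ either has count at most $\delta s+1$ at time $s$, or was last selected at a time in $[\delta s,s)$ with index at least $v_i-\delta$. In the second case, $S_{ia}(s)\ge(v_i-\delta)N_{ia}(s)-o(s)$. Summing over the arms and comparing with (5), we get
$$(v_i-C\delta)s\le\sum_{r\le s}X_i(r)\le v_is-\Delta D(s)+H(Z(s)+1)+o(s).$$
Hence $D(s)\le C\delta s$, which proves (20).

Now let $\varepsilon$ and $C\ge1$ be as in Lemma 3. By (20), we can choose a large $s$ such that
$$C(\alpha(r)+D(s))+1\le\varepsilon r\qquad\text{for all }r\ge s.$$
By induction on $t$, Lemma 3(a) gives $D(t)\le C(\alpha(t)+D(s))$ for all $t\ge s$. So play settles at $y$.

A common-interest game has no ties, so Proposition 1 identifies the support of the limit. For $k\ge n$, the only $k$-strong equilibrium is the best profile. □
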